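# A Short Proof of the Generalization Bound for Ranking Categorical Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The Ginger criterion of Sabato and Shalev-Shwartz (2008) ranks a categorical feature by estimating the generalization error of the predictor behind the Gini index. Their main theorem states that, with $m$ examples and confidence $1-\delta$, the estimate is accurate to $O(\ln(m/\delta)\sqrt{\ln(1/\delta)/m})$, however many values the feature takes. We give an elementary proof that uses a single lemma and yields the smaller bound $4\sqrt{\ln(2e\sqrt m/\delta)/m}$. Under Poisson sampling, the values contribute independent errors of mean zero, and one application of convexity controls each of them. A short additional step gives the optimal order $\sqrt{\ln(1/\delta)/m}$.

**Keywords:** categorical features, Gini index, leave-one-out estimation, Poissonization, concentration

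## 1. Introduction

This paper revisits the accuracy guarantee of a method for ranking categorical features. A natural score for a feature is the error of a predictor that uses that feature alone. The Gini index is the training error of such a predictor, and it is misleading when the feature has many values. A customer number, for example, fits the training labels perfectly and says nothing about a new customer. Sabato and Shalev-Shwartz (2008) introduced a corrected score, the Ginger criterion. They proved that it is close to the generalization error with high probability, at a rate independent of the number of values.

Their proof has three parts: the estimator is concentrated, the generalization error is concentrated, and the two means are close. The second part is the hard one, because a single example can change the generalization error by a constant. They therefore separate rare values from frequent ones and build an auxiliary predictor that pads atypical samples with pseudo-examples. In all, the argument takes eight lemmas, two applications of McDiarmid's inequality, and a tail bound for the counts. We know of no other proof of the theorem.

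Our main contribution is a proof that avoids this division into parts. We treat the difference between the estimate and the error as one random variable, and write the contribution of each value in two ways. The first shows that the contribution has mean zero when the counts are Poisson. The second shows that it is a weighted average of two centered counts, plus a number in $[0,1]$. The predictor supplies only the weights of this average, so its sensitivity to single examples does not matter, and rare and frequent values are handled alike. Beyond basic facts about the Poisson distribution, we use only convexity, Markov's inequality and Stirling's bound. As a second contribution, we remove the remaining $\ln m$ from the bound.

Several ingredients come from earlier work. Sabato and Shalev-Shwartz (2008) already split the estimator by value, express it through differently labeled pairs, and note that it is a leave-one-out estimator. Passing from Poisson to multinomial counts at a cost of $e\sqrt m$ is a textbook device (Mitzenmacher and Upfal, 2005, Chapter 5). The Poisson identity we use is the one underlying the method of Chen (1975).

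The closest precedents concern the missing mass (Good, 1953; McAllester and Schapire, 2000), which corresponds to noiseless labels. In particular, Ben-Hamou et al. (2017) analyze the Good–Turing estimator under Poisson sampling, where its error is a sum of independent centered terms. We follow the same plan. Our addition is the convexity bound of Lemma 3, which accommodates noisy labels. McAllester and Ortiz (2003) use a different tool, negative association, to show that the missing mass and the error of histogram rules are concentrated around their means.

General results on leave-one-out estimation do not directly give the theorem. The exponential bound of Bousquet and Elisseeff (2002) needs uniform stability, which fails here. Guarantees based on hypothesis stability, such as that of Feldman et al. (2026), bound the mean squared error.

Sec. 2 fixes the notation and Sec. 3 states the results. Sec. 4 contains the proofs, with the whole proof of the original theorem in Sec. 4.1. Sec. 5 discusses the scope of the argument.

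## 2. Problem Setting

Let $X$ be a feature with values in a finite set $V$ of arbitrary size, and let $Y\in\{0,1\}$ be a label. Write $p_v=\Pr[X=v]$ and $q_v=\Pr[Y=1\mid X=v]$. The training set $S$ consists of $m\ge1$ independent copies of $(X,Y)$. Let $a_v$ and $b_v$ count the examples equal to $(v,1)$ and to $(v,0)$, and let $c_v=a_v+b_v$. The expectations of $a_v$ and $b_v$ are

$$\alpha_v=mp_vq_v\qquad\text{and}\qquad\beta_v=mp_v(1-q_v).$$

For nonnegative integers $a,b$ with sum $c$, define

$$h(a,b)=\begin{cases}\frac12&c=0\\[2pt] \frac ac&c\ge1\end{cases}
\qquad\text{and}\qquad
r(a,b)=\begin{cases}0&c=0\\[2pt] \frac12&c=1\\[2pt] \frac{2ab}{c(c-1)}&c\ge2.\end{cases}$$

For $c\ge2$, the number $r(a,b)$ is the fraction of pairs whose labels differ. Hence we always have

$$0\le h(a,b)\le1\qquad\text{and}\qquad0\le r(a,b)\le\min\{1,c\}.\tag{1}$$

The Gini hypothesis $h_S^{\rm Gini}$ answers $1$ on the value $v$ with probability $h_v=h(a_v,b_v)$. Its generalization error is

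$$\ell(h_S^{\rm Gini})=\frac1m\sum_v\big(\alpha_v(1-h_v)+\beta_vh_v\big).\tag{2}$$

The Ginger estimator of this error is

$$\hat\ell=\frac{|\{v:c_v=1\}|}{2m}+\sum_{v:c_v>1}\frac{2c_v}{c_v-1}\cdot\frac{c_v}{m}\,h_v(1-h_v)=\frac1m\sum_vc_v\,r(a_v,b_v).\tag{3}$$

Both $\ell(h_S^{\rm Gini})$ and $\hat\ell$ lie in $[0,1]$.

## 3. Main Results

Our first result is the main theorem of Sabato and Shalev-Shwartz (2008, Thm. 2), with a smaller bound.

**Theorem 1** *For every distribution of $(X,Y)$, every $m\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\ell(h_S^{\rm Gini})-\hat\ell|\le4\sqrt{\frac{\ln(2e\sqrt m/\delta)}{m}}.$$

The original statement has $O(\ln(m/\delta)\sqrt{\ln(1/\delta)/m})$ on the right. In its proof, this stands for

$$\frac2m+\frac{12\ln(8m/\delta)\sqrt{\ln(8/\delta)}}{\sqrt{2m}}+12\sqrt{\frac{\ln(4/\delta)}{2m}}.$$

Since $2e\sqrt m\le8m$, $\ln 8>1$ and $4<12/\sqrt2$, the bound of Thm. 1 is below the middle term alone, for all $m$ and $\delta$. Thm. 1 therefore implies the original theorem over its whole range.

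The next theorem is a refinement, and is not needed for Thm. 1.

**Theorem 2** *In the setting of Thm. 1, with probability at least $1-\delta$,*

$$|\ell(h_S^{\rm Gini})-\hat\ell|\le\sqrt{\frac{72\ln(12/\delta)}{m}}.$$

An example at the end of Sec. 4.2 shows that this order cannot be improved.

## 4. Proofs of Main Results

Both theorems rest on Lemma 3 below, which bounds the error contributed by one value.

### 4.1 Proof of Thm. 1

By Eq. (2) and Eq. (3), we have $m(\hat\ell-\ell(h_S^{\rm Gini}))=\sum_vD_v$, where

$$D_v=c_v\,r(a_v,b_v)-\alpha_v(1-h_v)-\beta_vh_v.$$

Fix $v$ and drop the subscript, writing $h=h(a,b)$ and $r=r(a,b)$. The quantity $cr$ is the leave-one-out loss on the examples with value $v$. It is also their training loss plus $r$:

$$cr\;=\;a\big(1-h(a-1,b)\big)+b\,h(a,b-1)\;=\;a(1-h)+bh+r.\tag{4}$$

Here a term with coefficient zero is omitted. Indeed, all three expressions equal $2ab/(c-1)$ if $c\ge2$, equal $\frac12$ if $c=1$, and vanish if $c=0$. The last expression gives

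$$D=(1-h)(a-\alpha)+h(b-\beta)+r.\tag{5}$$

Let $\psi(x)=e^x-1-x$. This function is convex and nonnegative, $\psi(0)=0$, and $\psi(x)\le x^2$ for $|x|\le1$. If $Z$ is Poisson with mean $\lambda$, then summing against its probability mass function gives, for bounded $f$ and real $s$,

$$\mathbb E[Zf(Z-1)]=\lambda\,\mathbb E[f(Z)]\qquad\text{and}\qquad\mathbb E[\psi(s(Z-\lambda))]=e^{\lambda\psi(s)}-1.\tag{6}$$

**Lemma 3** *If $a$ and $b$ are independent Poisson variables with means $\alpha$ and $\beta$, then for every real $s$,*

$$\mathbb E[e^{sD/2}]\le e^{(\alpha+\beta)\psi(s)}.$$

**Proof** Applying the first identity of Eq. (6) to the middle expression of Eq. (4) gives $\mathbb E[cr]=\mathbb E[\alpha(1-h)+\beta h]$. Thus $\mathbb E[D]=0$.

By Eq. (5), $D/2$ is a convex combination of $a-\alpha$, $b-\beta$ and $r$. The weights are $\frac{1-h}2$, $\frac h2$ and $\frac12$, each at most $\frac12$. Also, convexity and Eq. (1) give $\psi(sr)\le r\psi(s)\le c\psi(s)$. Hence, for every outcome,

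$$\psi(sD/2)\le\tfrac12\Big(\psi(s(a-\alpha))+\psi(s(b-\beta))+c\,\psi(s)\Big).$$

Put $t=\psi(s)\ge0$ and take expectations, using $\mathbb E[D]=0$ and Eq. (6):

$$\mathbb E[e^{sD/2}]-1\le\tfrac12\Big((e^{\alpha t}-1)+(e^{\beta t}-1)+(\alpha+\beta)t\Big)\le e^{(\alpha+\beta)t}-1.$$

The last step holds because, for $x,y\ge0$, both $(e^x-1)+(e^y-1)$ and $x+y$ are at most $e^{x+y}-1$. ■

It remains to multiply over the values and return to a sample of fixed size.

**Proof [of Thm. 1]** Let $\varepsilon$ be the claimed bound. We may assume $\varepsilon\le1$. Let $Q$ be the law under which all the counts $a_v,b_v$ are independent Poisson variables with means $\alpha_v,\beta_v$. Each $D_v$ remains the same function of $(a_v,b_v)$, so the $D_v$ are independent under $Q$. Since $\sum_v(\alpha_v+\beta_v)=m$, Lemma 3 with $s=\pm\varepsilon/4$ and Markov's inequality give

$$Q\Big[\Big|\sum_vD_v\Big|>m\varepsilon\Big]\le2e^{-m\varepsilon^2/8}\,e^{m\varepsilon^2/16}=2e^{-m\varepsilon^2/16}.$$

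The counts of $S$ always sum to $m$. Given an array of counts with this sum, let $W=\prod_v\alpha_v^{a_v}\beta_v^{b_v}/(a_v!\,b_v!)$. The array has probability $m!\,m^{-m}W$ under the law of $S$, and probability $e^{-m}W$ under $Q$. By Stirling's bound, $m!\,(e/m)^m\le e\sqrt m$, so the first probability is at most $e\sqrt m$ times the second. Therefore

$$\Pr\big[|\hat\ell-\ell(h_S^{\rm Gini})|>\varepsilon\big]\le2e\sqrt m\;e^{-m\varepsilon^2/16}=\delta.$$

■

### 4.2 Proof of Thm. 2

The factor $e\sqrt m$ is the cost of comparing all the counts at once. For a set of values with at most half of the probability mass, the cost is only $2$. Comparisons of this kind are known in empirical process theory (see Giné et al., 2003), and the following one also follows from Dümbgen and Wellner (2020, Thm. 1). The appendix gives a direct proof.

**Lemma 4** *Let $U\subseteq V$ satisfy $\sum_{v\in U}p_v\le\frac12$, and let $E$ be an event determined by $(a_v,b_v)_{v\in U}$. Then $\Pr[E]\le2\,Q[E]$.*

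**Proof [of Thm. 2]** It suffices to show that an error above $\varepsilon$ has probability at most $12e^{-m\varepsilon^2/72}$. We may assume $\varepsilon\le1$. We may also assume $m\varepsilon\ge6$, since otherwise this bound exceeds $1$.

Order $V$ arbitrarily, and let $w$ be the first value at which the cumulative probability exceeds $\frac12$. The values before $w$ and the values after $w$ form two sets, each of mass at most $\frac12$. For either set $U$, Lemma 4, Markov's inequality and Lemma 3 with $s=\pm\varepsilon/6$ give

$$\Pr\Big[\Big|\sum_{v\in U}D_v\Big|>\frac{m\varepsilon}3\Big]\le4e^{-m\varepsilon^2/36}\,e^{m\varepsilon^2/72}=4e^{-m\varepsilon^2/72}.$$

For the value $w$, Eq. (5) gives $|D_w|\le\max\{|a_w-\alpha_w|,|b_w-\beta_w|\}+1$. So $|D_w|>m\varepsilon/3$ forces $a_w$ or $b_w$ to deviate from its mean by more than $m\varepsilon/6$. A binomial variable with $m$ trials deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/m}$ (Hoeffding, 1963). Thus $\Pr[|D_w|>m\varepsilon/3]\le4e^{-m\varepsilon^2/18}$. A union bound over the three parts completes the proof. ■

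To see that the order is optimal, take a feature with a single value and $q_v=\frac14$. Then $b-\beta=-(a-\alpha)$, and Eq. (5) becomes $D=(1-2h)(a-\alpha)+r$. As $m\to\infty$, we have $h\to\frac14$ in probability. By the central limit theorem, $\sqrt m\,(\hat\ell-\ell(h_S^{\rm Gini}))$ converges in law to a centered normal variable with variance $3/64$. The $(1-\delta)$-quantile of its absolute value has order $\sqrt{\ln(1/\delta)}$ as $\delta\to0$.

**Remark** Neither proof needs the bias bound of Sabato and Shalev-Shwartz (2008, Thm. 1). For completeness, we record their computation in leave-one-out form. Let $L_n$ be the expected error of the Gini hypothesis trained on $n$ examples. Eq. (4) gives $\mathbb E[\hat\ell]=L_{m-1}$. With $n$ examples, $\mathbb E[h_v]=q_v+(\frac12-q_v)(1-p_v)^n$. Since $mp_v(1-p_v)^{m-1}=\Pr[c_v=1]\le1$, the bias is

$$L_{m-1}-L_m=\tfrac12\sum_v(1-2q_v)^2p_v^2(1-p_v)^{m-1}\in\Big[0,\frac1{2m}\Big].$$

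## 5. Discussion

We have derived the accuracy of the Ginger criterion from two descriptions of the same estimator. As a leave-one-out loss, it is exactly unbiased under Poisson sampling. As a slightly corrected training loss, it has an error controlled by the fluctuations of the counts. No result on the missing mass is assumed. In fact, when every $q_v$ is $0$ or $1$, the error $\ell(h_S^{\rm Gini})$ is half the missing mass and $\hat\ell$ is half the Good–Turing estimate, so the proof covers that problem too.

The proofs of Thm. 1 and Thm. 2 use the predictor only through Eq. (1) and Eq. (4). They therefore apply to the leave-one-out estimator of any rule $h(a,b)\in[0,1]$ whose leave-one-out loss on each value exceeds its training loss by an amount in $[0,1]$. The majority vote, which is the subject of Thms. 3 and 4 of Sabato and Shalev-Shwartz (2008), is not such a rule: when $a=b=k$, the two losses are $2k$ and $k$. We do not address their question of estimating its generalization error.

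## Appendix A. Technical Proofs

**Proof [Lemma 4]** Let $p=\sum_{v\in U}p_v$ and $N=\sum_{v\in U}c_v$. The case $p=0$ is trivial. Given $N=k$, the counts in $U$ have the same multinomial distribution under both laws. Moreover, $N$ is binomial with parameters $(m,p)$ under the law of $S$, and Poisson with mean $mp$ under $Q$. It thus suffices to bound, for $0\le k\le m$, the ratio

$$R_k=\frac{\Pr[N=k]}{Q[N=k]}=e^{mp}(1-p)^m\prod_{j=0}^{k-1}\frac{1-j/m}{1-p}.$$

The function $g(x)=\max\{0,\ln\frac{1-x}{1-p}\}$ is nonincreasing on $[0,1)$ and vanishes for $x\ge p$. The logarithm of the product over $j$ is therefore at most

$$\sum_{j=0}^{m-1}g(j/m)\le g(0)+m\int_0^pg(x)\,dx=-\ln(1-p)-m\big(p+\ln(1-p)\big).$$

Hence $R_k\le1/(1-p)\le2$. ■
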